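\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}

\def\mbf{\mathbf}
\def\mbb{\mathbb}
\def\mc{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathrm{Risk}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{In-Context Learning on a Union of Subspaces:\\ A Short Proof from Two Sign Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A transformer that learns in context can sometimes solve tasks unlike any it was trained on. Kwon, Xu, Yaras, Balzano, and Qu proved an instance of this: linear attention trained on regression tasks from a union of subspaces generalizes to their span, once the prompt length passes an explicit threshold. Their proof imports a formula for the optimal weights and then evaluates the test risk by matrix moment calculations. This paper gives a short, self-contained proof with the same threshold. Two sign changes show that every optimal model estimates each coordinate of the task by a multiple of a single sample mean. The variance of that mean then gives both the multiple and the test risk. The same calculation shows that generalization fails outside the span.
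\end{abstract}

\section{Introduction}

In-context learning (ICL) is the ability of a trained transformer to infer a task from the examples in its prompt while its weights stay fixed. Linear regression has become the standard setting for studying it \cite{garg}, and a single layer of linear attention the standard model \cite{oswald,ahn,mahankali,zhang}.

One basic question is whether ICL works out-of-distribution (OOD). Robustness to several shifts was reported in \cite{garg,zhang}, failures on unseen tasks in \cite{wang}, and a transition governed by task diversity in \cite{goddard}. Kwon et al.\ \cite{kwon} gave a model in which both outcomes can be proved. The training tasks lie near $K$ orthogonal subspaces, and their main theorem shows that the optimal linear attention model also succeeds on unseen subspaces within the span of these. The proof has three stages:
(i) it imports the optimal weights from Li et al.\ \cite{li}, who reduce attention to preconditioned gradient descent and then optimize over the preconditioning matrix;
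(ii) it derives a matrix formula for the test risk, using moments of Gaussian quadratic forms and a generalized Laplace distribution; and
(iii) it diagonalizes the preconditioner and evaluates the resulting traces.

In this work, we prove the theorem directly from the definition of the model. The proof uses no earlier result about attention and consists of two steps:
\begin{itemize}
\item \textbf{Symmetry Identifies the Optimal Model.} Linear attention estimates the task coordinate $w_j$ by averaging a quadratic form in $(\mbf{x},y)$ over the prompt. By symmetry, the best such form is odd in $x_j$ and odd in $y$, so it is a multiple of $x_jy$. This step evaluates no gradient and no moment.
\item \textbf{One Variance Gives the Risk.} For a fixed task, $x_jy$ has mean $w_j$ and variance $w_j^2+\|\mbf{w}\|^2+\sigma^2$. Applied to the training tasks, this fact determines the multiple. Applied to the test tasks, it gives the test risk.
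\end{itemize}
The theorem and its threshold are due to \cite{kwon}; our contribution is the proof. Splitting the loss by coordinates comes from Ahn et al.\ \cite{ahn}, and parity in the labels was used by Mahankali et al.\ \cite{mahankali}. Section~\ref{sec:related} compares our argument with theirs.

\section{Problem Setup}

This section recalls the model and the task distributions of \cite{kwon}.

\subsection{Preliminaries}

\paragraph{Notation.} Vectors and matrices are bold, and $[n]=\{1,\dots,n\}$. We fix an orthonormal basis $\mbf{u}_1,\dots,\mbf{u}_d$ of $\mbb{R}^d$ and take all coordinates in it. Thus $w_j=\mbf{u}_j^\top\mbf{w}$, $x_j=\mbf{u}_j^\top\mbf{x}$, and $x_{ij}=\mbf{u}_j^\top\mbf{x}_i$.

\paragraph{ICL Setup.} A prompt $\mbf{Z}$ of length $\ell\ge1$ consists of examples $\mbf{z}_i=(\mbf{x}_i,y_i)\in\mbb{R}^{d+1}$ for $i\in[\ell]$ and a query $\mbf{x}_{\ell+1}$, whose label $y_{\ell+1}$ is hidden. Training prompts have length $n$ and test prompts have length $m$. A model $g$ with weights $\mc{W}$ is \emph{optimal} if $\mc{W}$ is a global minimizer of the training loss
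\begin{equation}\label{eq:loss}
\mc{L}(\mc{W})=\E\big[(y_{n+1}-g(\mbf{Z}))^2\big].
\end{equation}

\subsection{Single-Layer Linear Attention}

The weights are three unconstrained matrices $\mbf{W}_Q,\mbf{W}_K,\mbf{W}_V\in\mbb{R}^{(d+1)\times(d+1)}$. Written as a sum over the examples, the masked linear attention model of \cite{kwon} is
\begin{equation}\label{eq:att}
g(\mbf{Z})=\frac1\ell\sum_{i=1}^{\ell}\Big(\begin{bmatrix}\mbf{x}_{\ell+1}^\top&0\end{bmatrix}\mbf{W}_Q\mbf{W}_K^\top\mbf{z}_i\Big)\big(\mbf{z}_i^\top\mbf{W}_V\mbf{p}\big),
\qquad \mbf{p}=\begin{bmatrix}\mbf{0}_d\\1\end{bmatrix}.
\end{equation}

\subsection{ICL with Linear Regression}

Each prompt has its own task vector $\mbf{w}\in\mbb{R}^d$. For $i\in[\ell+1]$, the data are
\[
y_i=\mbf{w}^\top\mbf{x}_i+\eta_i,\qquad \mbf{x}_i\sim\mc{N}(\mbf{0},\mbf{I}_d),\qquad \eta_i\sim\mc{N}(0,\sigma^2),
\]
where $\sigma\ge0$ and the task, features, and noises are mutually independent.

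\paragraph{Training Distribution.} Let $K,r\ge1$ with $Kr\le d$, and let $\epsilon>0$. For $k\in[K]$, let $\mbf{U}_{s,k}\in\mbb{R}^{d\times r}$ have columns $\mbf{u}_{(k-1)r+1},\dots,\mbf{u}_{kr}$. Training tasks follow the mixture
\begin{equation}\label{eq:train}
\mbf{w}\sim\frac1K\sum_{k=1}^K\mc{N}\big(\mbf{0},\,\mbf{U}_{s,k}\mbf{U}_{s,k}^\top+\epsilon\mbf{I}_d\big).
\end{equation}
We write $\mc{S}=\mathrm{span}(\mbf{u}_1,\dots,\mbf{u}_{Kr})$ for the span of the training subspaces.

\paragraph{Testing Distribution.} Let $\mbf{U}_t\in\mbb{R}^{d\times r}$ have orthonormal columns. Test tasks follow
\begin{equation}\label{eq:test}
\mbf{w}\sim\mc{N}\big(\mbf{0},\,\mbf{U}_t\mbf{U}_t^\top+\epsilon\mbf{I}_d\big).
\end{equation}
For each $\epsilon>0$, let $g^\star$ be any optimal model for \eqref{eq:train}. Its test risk is
\[
\Risk_\epsilon=\E\big[(y_{m+1}-g^\star(\mbf{Z}))^2\big],
\]
where $\mbf{Z}$ has length $m$ and its task follows \eqref{eq:test}. Lemma~\ref{lem:signs} will show that optimal models exist and that they all make the same predictions.

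\section{Main Results}

\subsection{Training on a Union of Subspaces Covers Their Span}

We begin with two training subspaces and a test subspace at an angle $\theta$ from the first. The prompt length needed to approach the noise level $\sigma^2$ is the same for all $\theta$.

\begin{tcolorbox}
\begin{theorem}[Two Subspaces; Theorem 1 of \cite{kwon}]\label{thm:two}
Let $K=2$, $c=2(r+\sigma^2)+1$, and $\mbf{U}_t=\cos(\theta)\,\mbf{U}_{s,1}+\sin(\theta)\,\mbf{U}_{s,2}$ with $\theta\in[0,\frac\pi2]$. For every $\delta\in(0,r)$,
\[
m\ge n>\frac{cr}{\delta}-c\qquad\Longrightarrow\qquad\lim_{\epsilon\to0}\Risk_\epsilon<\sigma^2+\delta .
\]
\end{theorem}
\end{tcolorbox}

Here is the idea; the full proof is in Appendix~\ref{sec:proofs}. The training distribution is unchanged if we negate the task and all the labels. It is also unchanged if we negate the $j$-th coordinate of the task and of all the features. Both operations negate $w_j$, and $x_jy$ is the only quadratic monomial that both negate. The optimal estimate of $w_j$ is therefore
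\[
a_j\cdot\frac1\ell\sum_{i=1}^\ell x_{ij}y_i
\]
for some scalar $a_j$. As $\epsilon\to0$, this scalar tends to $a=n/(n+c)$ for every coordinate in $\mc{S}$ and to zero for the others. The model thus treats all directions in $\mc{S}$ alike, which is why $\theta$ disappears. Its excess risk is a squared bias $(1-a)^2r$ plus a variance $a^2rc/m$.

\paragraph{Beyond Two Subspaces.} The argument is the same for every $K$.

\begin{tcolorbox}
\begin{theorem}[$K$ Subspaces; cf.\ Theorem 2 of \cite{kwon}]\label{thm:K}
Let $c=K(r+\sigma^2)+1$, and suppose that the columns of $\mbf{U}_t$ lie in $\mc{S}$. For all $m,n\ge1$,
\begin{equation}\label{eq:exact}
\lim_{\epsilon\to0}\Risk_\epsilon=\sigma^2+\frac{rc\,(c+n^2/m)}{(n+c)^2}.
\end{equation}
In particular, for every $\delta\in(0,r)$,
\[
m\ge n>\frac{cr}{\delta}-c\qquad\Longrightarrow\qquad\lim_{\epsilon\to0}\Risk_\epsilon<\sigma^2+\delta .
\]
\end{theorem}
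\end{tcolorbox}

The proof is in Appendix~\ref{sec:proof_main}. The statement in \cite{kwon} is the last implication for $\mbf{U}_t=\sum_k\alpha_k\mbf{U}_{s,k}$ with $\sum_k\alpha_k^2=1$. Such a matrix has orthonormal columns in $\mc{S}$, so it is covered here. For that case, an expression equivalent to \eqref{eq:exact} appears within their proof.

\subsection{Training Does Not Cover Directions Outside the Span}

Since $a_j\to0$ outside $\mc{S}$, the model misses the part of the task orthogonal to $\mc{S}$, however long the prompts are.

\begin{tcolorbox}
\begin{proposition}[Test Risk Outside the Span]\label{prop:out}
Let $\theta_1,\dots,\theta_r$ be the principal angles between the column space of $\mbf{U}_t$ and $\mc{S}$. Then
\[
\lim_{m\to\infty}\lim_{n\to\infty}\lim_{\epsilon\to0}\Risk_\epsilon=\sigma^2+\sum_{i=1}^r\sin^2(\theta_i).
\]
\end{proposition}
\end{tcolorbox}

The proof is in Appendix~\ref{sec:proof_out}. The case $K=1$ gives the single-subspace results of \cite{kwon}, for both equal and unequal angles.

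\section{Conclusion and Related Work}\label{sec:related}

We derived the union-of-subspaces theorem of \cite{kwon}, and its negative counterpart, from two sign changes and one scalar variance. The argument handles the mixture directly and covers every global minimizer of the training loss. We did not revisit the results of \cite{kwon} on feature shifts or low-rank adaptation. We close with the work on which our proof draws.

\paragraph{Optimal Weights of Linear Attention.} Von Oswald et al.\ \cite{oswald} constructed weights that perform one step of gradient descent, and \cite{ahn,mahankali,zhang} proved that such a step, suitably preconditioned, is optimal. The closest arguments to Lemma~\ref{lem:signs} are the following. Ahn et al.\ \cite{ahn} treat noiseless labels and isotropic Gaussian tasks. They split the loss by coordinates, relax each part to a convex problem, and check through moment and symmetry calculations that the gradient vanishes at a candidate. We use their splitting and relaxation. Mahankali et al.\ \cite{mahankali} combine parity in the labels with rotation invariance and a comparison with ridge regression. We use their parity, but the mixture \eqref{eq:train} is not rotation invariant in general. Li et al.\ \cite{li} allow a general task covariance. They use vanishing odd moments to reduce attention to preconditioned gradient descent (their Proposition~1), strong convexity to identify the predictor (Lemmas~1 and~2), and a matrix optimization to find it (Theorem~1). Up to normalization, our $a_j$ are the eigenvalues of their preconditioner.

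Our simplification is to apply the symmetries to the minimizer itself, through the classical principle that a unique minimizer inherits the symmetries of its objective. Two sign changes leave a single monomial, so there are no cross moments or optimality conditions for matrices to check. Invariances of the population loss also appear in recent work on other ICL problems \cite{wucao}.

\paragraph{Test Risk Under Task Shifts.} Zhang et al.\ \cite{zhang} studied task, query, and feature shifts for trained linear attention. Wu et al.\ \cite{wu} analyzed different training and test prompt lengths, and Letey et al.\ \cite{letey} analyzed mismatched task covariances. A follow-up to \cite{kwon} lets the training subspaces overlap and also studies training dynamics \cite{kwon2}. The variance in Lemma~\ref{lem:var} is a diagonal entry of the standard Gaussian fourth-moment identity behind the risk formulas in \cite{zhang,wu,kwon}. By Lemma~\ref{lem:signs}, the diagonal entries are all that we need.

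\appendix

\section{Deferred Proofs}\label{sec:proofs}

Appendix~\ref{sec:support} proves the two lemmas, and Appendix~\ref{sec:proof_main} deduces the theorems. Appendix~\ref{sec:proof_out} reads Proposition~\ref{prop:out} off the same calculation.

\subsection{Supporting Results}\label{sec:support}

For a quadratic form $q$ on $\mbb{R}^{d+1}$, let $\overline q=\frac1\ell\sum_{i=1}^\ell q(\mbf{x}_i,y_i)$ be its average over the prompt. Expanding the query in \eqref{eq:att} in the basis $\mbf{u}_1,\dots,\mbf{u}_d$ gives
\[
g(\mbf{Z})=\sum_{j=1}^d x_{\ell+1,j}\,\overline{q_j},
\qquad\text{where}\quad
q_j(\mbf{z})=\Big(\begin{bmatrix}\mbf{u}_j^\top&0\end{bmatrix}\mbf{W}_Q\mbf{W}_K^\top\mbf{z}\Big)\big(\mbf{z}^\top\mbf{W}_V\mbf{p}\big).
\]
The prediction error is $\eta_{\ell+1}+\sum_jx_{\ell+1,j}(w_j-\overline{q_j})$. The query coordinates and $\eta_{\ell+1}$ are centered, and are independent of each other, the task, and the examples. Hence, in training and in testing,
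\begin{equation}\label{eq:split}
\E\big[(y_{\ell+1}-g(\mbf{Z}))^2\big]=\sigma^2+\sum_{j=1}^d\E\big[(w_j-\overline{q_j})^2\big].
\end{equation}

\begin{lemma}[Two Sign Changes]\label{lem:signs}
On training prompts, $F_j(q)=\E[(w_j-\overline q)^2]$ has a unique minimizer among all quadratic forms, and this minimizer is $a_jx_jy$ for some $a_j\in\mbb{R}$. Optimal models exist, and every optimal model has $q_j=a_jx_jy$ for all $j\in[d]$.
\end{lemma}

\begin{proof}
\emph{Uniqueness.} Suppose $\overline q=0$ almost surely. By continuity, $\overline q$ vanishes on the support of $(\mbf{w},\mbf{x}_1,\dots,\mbf{x}_n,\eta_1,\dots,\eta_n)$. Since $\epsilon>0$, this support contains every point $(\mbf{w},\mbf{x},\dots,\mbf{x},0,\dots,0)$. So $q(\mbf{x},\mbf{w}^\top\mbf{x})=0$ for all $\mbf{w}$ and $\mbf{x}$, which forces $q=0$. Thus $q\mapsto\overline q$ is an injective linear map onto a finite-dimensional subspace of $L^2$. Projecting $w_j$ orthogonally onto that subspace gives the unique minimizer of $F_j$.

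\emph{Symmetry.} Let $\mbf{R}_j=\mbf{I}_d-2\mbf{u}_j\mbf{u}_j^\top$, which negates the $j$-th coordinate. Consider the substitutions
\[
(\mbf{w},\mbf{x}_i,\eta_i)\mapsto(-\mbf{w},\mbf{x}_i,-\eta_i)
\qquad\text{and}\qquad
(\mbf{w},\mbf{x}_i,\eta_i)\mapsto(\mbf{R}_j\mbf{w},\mbf{R}_j\mbf{x}_i,\eta_i),
\]
each applied to all $i$ at once. Both preserve the joint distribution, because the Gaussians in \eqref{eq:train} are centered and have diagonal covariances in our basis. Both negate $w_j$. The first negates the labels and the second fixes them. Therefore $F_j$ takes the same value on the three forms
\[
q(\mbf{x},y),\qquad -q(\mbf{x},-y),\qquad -q(\mbf{R}_j\mbf{x},y).
\]
By uniqueness, the minimizer is odd in $y$ and odd in $x_j$. The only such quadratic forms are the multiples of $x_jy$.

\emph{Attainment.} The weights $\mbf{W}_K=\mbf{W}_V=\mbf{I}_{d+1}$ and $\mbf{W}_Q=\mathrm{diag}\big(\sum_ja_j\mbf{u}_j\mbf{u}_j^\top,\,0\big)$ give $q_j=a_jx_jy$ for all $j$ at once. By \eqref{eq:split}, the loss \eqref{eq:loss} equals $\sigma^2+\sum_jF_j(q_j)$. So these weights are optimal, and any other optimal weights must also minimize every $F_j$.
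\end{proof}

\begin{lemma}[One Variance]\label{lem:var}
Let $q=b\,x_jy$ with $b\in\mbb{R}$. For any prompt length $\ell$ and any task distribution with $\E\|\mbf{w}\|^2<\infty$,
\[
\E\big[(w_j-\overline q)^2\big]=(1-b)^2\,\E[w_j^2]+\frac{b^2}{\ell}\,\E\big[w_j^2+\|\mbf{w}\|^2+\sigma^2\big].
\]
\end{lemma}

\begin{proof}
Condition on $\mbf{w}$. For one example, write $y=w_jx_j+\xi$, where $\xi$ is centered, independent of $x_j$, and of variance $\|\mbf{w}\|^2-w_j^2+\sigma^2$. The two terms of $x_jy=w_jx_j^2+x_j\xi$ are uncorrelated, and $\mathrm{Var}(x_j^2)=2$. So $x_jy$ has mean $w_j$ and variance $w_j^2+\|\mbf{w}\|^2+\sigma^2$. The $\ell$ examples are independent given $\mbf{w}$, so $\overline q$ has mean $bw_j$ and variance $b^2(w_j^2+\|\mbf{w}\|^2+\sigma^2)/\ell$. Add the squared bias $(1-b)^2w_j^2$ and average over $\mbf{w}$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:two} and~\ref{thm:K}}\label{sec:proof_main}

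\begin{proof}
Theorem~\ref{thm:two} follows from Theorem~\ref{thm:K} with $K=2$, so we prove the latter. Under both \eqref{eq:train} and \eqref{eq:test}, $\E\|\mbf{w}\|^2+\sigma^2$ equals $M=r+\epsilon d+\sigma^2$.

\emph{Training.} Under \eqref{eq:train}, $\lambda_j=\E[w_j^2]$ equals $1/K+\epsilon$ for $j\le Kr$ and $\epsilon$ otherwise. By Lemmas~\ref{lem:signs} and~\ref{lem:var}, $a_j$ minimizes $(1-b)^2\lambda_j+b^2(\lambda_j+M)/n$ over $b\in\mbb{R}$. Writing $a=n/(n+c)$, we get
\[
a_j=\frac{n}{n+1+M/\lambda_j}\ \xrightarrow{\ \epsilon\to0\ }\
\begin{cases}a,&j\le Kr,\\0,&j>Kr.\end{cases}
\]

\emph{Testing.} Under \eqref{eq:test}, $\E[w_j^2]=t_j+\epsilon$, where the numbers $t_j=\|\mbf{U}_t^\top\mbf{u}_j\|^2$ sum to $r$. Equation~\eqref{eq:split} and Lemma~\ref{lem:var}, with $\ell=m$ and $b=a_j$, give
\begin{equation}\label{eq:limit}
\lim_{\epsilon\to0}\Risk_\epsilon=\sigma^2+\sum_{j>Kr}t_j+\sum_{j\le Kr}\Big[(1-a)^2t_j+\frac{a^2}{m}(t_j+r+\sigma^2)\Big].
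\end{equation}
If the columns of $\mbf{U}_t$ lie in $\mc{S}$, then $t_j=0$ for $j>Kr$. Since $r+Kr(r+\sigma^2)=rc$,
\[
\lim_{\epsilon\to0}\Risk_\epsilon-\sigma^2=(1-a)^2r+\frac{a^2rc}{m}=\frac{rc\,(c+n^2/m)}{(n+c)^2},
\]
which is \eqref{eq:exact}. For $m\ge n$ this is at most $rc/(n+c)$, and $rc/(n+c)<\delta$ exactly when $n>cr/\delta-c$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:out}}\label{sec:proof_out}

\begin{proof}
Equation~\eqref{eq:limit} holds for every $\mbf{U}_t$ with orthonormal columns. Letting $n\to\infty$ sends $a$ to $1$, and then letting $m\to\infty$ leaves $\sigma^2+r-\sum_{j\le Kr}t_j$. The last sum is the squared Frobenius norm of $[\mbf{u}_1\ \cdots\ \mbf{u}_{Kr}]^\top\mbf{U}_t$. By the definition of principal angles, the singular values of this matrix are $\cos(\theta_1),\dots,\cos(\theta_r)$. The limit is therefore $\sigma^2+\sum_{i=1}^r\sin^2(\theta_i)$.
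\end{proof}

\end{document}
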